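\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{cla}[thm]{Claim}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\CC{\mathbb{C}}
\def\I{\mathcal{I}}
\def\F{\mathcal{F}}
\def\J{\mathcal{J}}
\def\K{\mathcal{K}}
\def\conv{\mathcal{C}}
\def\eps{\varepsilon}
\def\one{\mathbf{1}}
\def\re{\operatorname{Re}}
\def\im{\operatorname{Im}}

\title[Minimizers of the collision entropy]{The minimizers of the collision entropy of a sum of IID random vectors are differentially transcendental}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Jaye, Livshyts, Paouris and Pivovarov showed that the generalized Gaussian does not minimize the R\'enyi entropy of order $2$ of a sum of two IID random variables of given entropy. We prove that no classical special function can take its place. For order $2$, in every dimension and for any number $n\geq2$ of IID summands, a minimizing density satisfies no algebraic differential equation along any segment on which it is positive, and its characteristic function satisfies none along any segment. In odd dimensions the density is nevertheless the restriction to an ellipsoid of an entire function of exponential type.
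\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a random vector in $\R^d$ with density $f$. Its R\'enyi entropy of order $p>1$ is
$$h_p(X)=\frac{1}{1-p}\log\int_{\R^d}f(x)^p\,dx.$$
Consider the problem of minimizing $h_p(X_1+\dots+X_n)$ over IID vectors with $h_p(X_1)$ prescribed. In the limit $p\to1$, Shannon's entropy power inequality says that the Gaussian is a minimizer. For $p=\infty$ the uniform distribution on a ball is one, see \cite{MMX}. This note is about the minimizers for the collision entropy, $p=2$.

Lower bounds for the R\'enyi entropy of a sum were obtained by Bobkov and Chistyakov \cite{BC}, Ram and Sason \cite{RS}, Bobkov and Marsiglietti \cite{BM}, and Li \cite{Li}. Wu and Li \cite{WL} recently showed that the constants of \cite{RS} and \cite{Li} become sharp as $d\to\infty$, but are not attained in any fixed dimension. For fixed $d$, Madiman and Wang \cite[Conjecture IV.3]{MW} had proposed the \emph{generalized Gaussian} $\alpha(1-\beta|x|^2)_+^{1/(p-1)}$ as a minimizer. Jaye, Livshyts, Paouris and Pivovarov \cite{JLPP} proved that minimizers exist, derived their Euler--Lagrange equation, and disproved the conjecture for $d=1$ and $p=n=2$. In that case the equation reads
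\begin{equation}\label{cubic}
f*f*f=af+b\quad\text{on }[-1,1],
\end{equation}
and they checked that $\alpha(1-x^2)_+$ is not a solution. They left open the theory of this equation, and with it the possibility that the conjecture could be repaired by choosing a better formula.

We show that for $p=2$ it cannot. An analytic function $g$ of one variable is \emph{differentially algebraic} if
$$P\bigl(t,g(t),g'(t),\dots,g^{(k)}(t)\bigr)\equiv0$$
for some $k$ and some non-zero polynomial $P$ with complex coefficients. Otherwise it is \emph{differentially transcendental}. The differentially algebraic functions include the elementary, Bessel, hypergeometric, spheroidal, elliptic and Painlev\'e functions. The class is closed under arithmetic operations, composition, inversion, differentiation and taking primitives, see \cite{Ru}.

\begin{thm}\label{main}
Let $d\geq1$ and $n\geq2$. Suppose that the density $f\in L^2(\R^d)$ minimizes $h_2(X_1+\dots+X_n)$ among IID random vectors with a given value of $h_2(X_1)$. After a modification on a null set, $\{f>0\}$ is an open ellipsoid on which $f$ is real analytic, and the following hold.
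\begin{enumerate}[(i)]
\item The restriction of $f$ to any line segment in this ellipsoid is differentially transcendental.
\item The restriction of the Fourier transform $\widehat f$ to any line segment in $\R^d$ is differentially transcendental.
\item If $d$ is odd, then $f$ agrees on the ellipsoid with an entire function of exponential type.
\end{enumerate}
\end{thm}

Several problems of a similar appearance behave in the opposite way. The extremizers of Nash's inequality are given by Bessel functions on their support, by a theorem of Carlen and Loss \cite{CL}. The H\"ormander--Bernhardsson extremal function was long known only numerically, until Bondarenko, Ortega-Cerd\`a, Radchenko and Seip \cite{BORS} found a linear differential equation for it. Gorbachev \cite{Go} has extended this to all odd dimensions. The case $b=0$ of (\ref{cubic}) arises in a problem of Garsia, Rodemich and Rumsey \cite{GRR}. We know of no earlier transcendence result for these convolution equations.

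The proof rests on a reformulation of the Euler--Lagrange equation. The Fourier transform of a radial solution is a sum $F=U+V$ of an outgoing and an incoming wave, and $U$ is a root of an explicit polynomial of degree $2n-1$ with holomorphic coefficients. After a reduction to radial functions in Section \ref{constrained}, we derive this polynomial in Section \ref{algebraic} and study the branching of its roots in Section \ref{branch}. Sections \ref{density} and \ref{character} treat $f$ and $\widehat f$ respectively. Section \ref{density} uses the principle that Stokes jumps solve the linearized equation, which underlies \'Ecalle's bridge equation \cite{Ec}. Its consequence, that an equation of order $k$ allows at most $k$ exponential rates of jumps, is used as a transcendence criterion in \cite[Section 3.1]{PA}. We prove the variant that we need. The note ends with some remarks.

\section{The constrained maximization problem}\label{constrained}

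As in \cite{JLPP}, let $\conv_j(f)$ be the convolution of $j$ copies of $f$. Throughout, $m=2n-1\geq3$, and $B$ is the open unit ball. Fix $M>0$, and let $\F$ be the set of densities with $\|f\|_2^2=M$. The minimizers in Theorem \ref{main} are the maximizers of
$$\I(f)=\|\conv_n(f)\|_2^2,\qquad f\in\F.$$
The maximum $\Lambda$ is attained \cite[Proposition 2.2]{JLPP}. Dilations map the maximizers for one value of $M$ to those for any other, and scaling \cite[Lemma 2.1]{JLPP} gives
\begin{equation}\label{homog}
\I(f)\leq\frac{\Lambda}{M}\|f\|_2^2\|f\|_1^{2n-2}\quad\text{for all non-negative }f\in L^1\cap L^2.
\end{equation}

Let $Q$ be a radially decreasing maximizer. Apply (\ref{homog}) to $Q+tg$ with $g\geq0$, and differentiate at $t=0^+$. This gives $\conv_m(Q)\leq aQ+b$ almost everywhere, where $a=\Lambda/(nM)$ and $b=\Lambda(n-1)/n$. Both sides have integral $\Lambda$ against $Q$, so equality holds almost everywhere on $\{Q>0\}$. We obtain the Euler--Lagrange equation of \cite{JLPP} in the form
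\begin{equation}\label{EL}
aQ=(\conv_m(Q)-b)_+,\qquad a,b>0.
\end{equation}
The function $\conv_m(Q)$ is continuous and vanishes at infinity. So we may take $Q$ to be continuous and, after a dilation, assume that $\{Q>0\}=B$.

Write $\conv_j(Q)(x)=q_j(|x|)$, with $q_j$ even, and put $q=q_1$.

\begin{lem}\label{regular}
Let $Q\in L^1\cap L^2$ be a radially decreasing solution of (\ref{EL}) with $\{Q>0\}=B$. For $j\geq2$, we have $q_j\in C^j(\R)$ and $q_j'<0$ on $(0,j)$.
\end{lem}

\begin{proof}
Since $Q$ is bounded and of bounded variation, $\conv_m(Q)$ is Lipschitz. By (\ref{EL}), so is $Q$. Placing one derivative on each factor shows that $\conv_j(Q)\in C^j$.

Write $\conv_j(Q)=\int\one_{tB}\,d\mu_j(t)$ with $\mu_j\geq0$, and note that $1$ is in the support of $\mu_1$. The radial profile of $\one_{sB}*\one_{tB}$ is non-increasing, and has a negative derivative on $(|s-t|,s+t)$. By Fatou's lemma, $q_{j+1}'(r)<0$ whenever $|t-1|<r<t+1$ for some $t$ in the support of $\mu_j$. Taking $j=t=1$ gives the assertion for $q_2$, and the rest follows by induction.
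\end{proof}

\begin{lem}\label{affine}
Every maximizer is equal almost everywhere to the composition of a radially decreasing maximizer with a volume preserving affine map.
\end{lem}

\begin{proof}
We use two results on the symmetric decreasing rearrangement $g\mapsto g^*$. The first is the inequality \cite{BLL}
$$\int g_0\,(g_1*\dots*g_j)\leq\int g_0^*\,(g_1^**\dots*g_j^*)\qquad(g_i\geq0).$$
The second is Burchard's theorem \cite[Theorem 1]{Bu}. Suppose that equality holds with $j=2$ for the indicators of three sets, whose rearrangements have radii $r_0,r_1,r_2$ satisfying the strict triangle inequalities. Then, up to null sets, the sets are $x_i+r_i\mathcal E$, where $\mathcal E$ is a centered ellipsoid and $x_0=x_1+x_2$.

Let $f$ be a maximizer. Then so is $Q=f^*$, and we may assume that $\{Q>0\}=B$. Write $\I(f)=\int(f*f)g$, where $g$ is the convolution of $n$ copies of $f$ and $n-2$ copies of $f(-\,\cdot)$. Taking $g_0$ to be an indicator, we find that $\int_{rB}g^*\leq\int_{rB}\conv_{2n-2}(Q)$ for all $r$. Hence
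$$\Lambda=\int(f*f)g\leq\int(Q*Q)g^*\leq\int(Q*Q)\conv_{2n-2}(Q)=\Lambda.$$
As $q_2'<0$ on $(0,2)$, equality in the second inequality forces $g^*=\conv_{2n-2}(Q)$ on $2B$. By Lemma \ref{regular}, $g^*$ has superlevel sets of every radius in $(0,2)$.

Equality in the first inequality gives equality for almost every triple of superlevel sets of $g,f,f$. By monotone convergence it holds for every triple of positive levels. Take two superlevel sets of $f$, with radii $0<r\leq r'<1$, and the superlevel set of $g$ with radius $r'$. Burchard's theorem applies to the triples with radii $(r',r',r)$ and $(r',r',r')$. It shows that the two superlevel sets of $f$ are homothetic ellipsoids, whose centers satisfy $x'+x=2x'$. Thus all superlevel sets of $f$ are concentric homothetic ellipsoids.
\end{proof}

From now on, $Q$ is any function as in Lemma \ref{regular}. Its maximality will not be used again.

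\section{An algebraic equation for the Fourier transform}\label{algebraic}

Put
$$\nu=\frac d2,\qquad\kappa=\frac{d+3}{2},\qquad\Omega=\{z\neq0:|\arg z|<3\pi/4\},$$
and write $g^\#(z)=\overline{g(\bar z)}$. The facts about Bessel functions used below can be found in \cite[Chapter 10]{DLMF}.

Let $\rho=-q_m'$. This is an odd $C^2$ function, positive on $(0,m)$ and zero on $[m,\infty)$. By (\ref{EL}),
$$aQ=\int_0^1\one_{sB}\,\rho(s)\,ds,\qquad\conv_m(Q)-aQ=\int_1^m\one_{sB}\,\rho(s)\,ds.$$
Let $F$ be the even entire function with $F(|\xi|)=\int Q(x)e^{-ix\cdot\xi}dx$. It is real on both coordinate axes, and
$$aF(z)=\int_0^1\Bigl(\frac{2\pi s}{z}\Bigr)^{\nu}J_\nu(sz)\rho(s)\,ds.$$
With $H_\nu$ the Hankel function of the first kind, define
$$E(z)=\frac12\int_1^m\Bigl(\frac{2\pi s}{z}\Bigr)^{\nu}H_\nu(sz)\rho(s)\,ds,\qquad z\in\Omega.$$
Since $2J_\nu=H_\nu+H_\nu^\#$, we have
\begin{equation}\label{FE}
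F^m-aF=E+E^\#.
\end{equation}

\begin{lem}\label{estimates}
There are non-zero constants $c,c'$ such that the following hold in $\Omega$.
\begin{enumerate}[(a)]
\item $|F(z)|\leq C|z|^{-\kappa}e^{|\im z|}$ and $|E(z)|\leq Ce^{m|\im z|}$ for $|z|\geq1$.
\item $E(z)=(c+o(1))z^{-\kappa}e^{iz}$ as $z\to\infty$ with $\im z\geq-1$.
\item $E(z)=(c'+o(1))z^{-d}$ as $z\to0$.
\item $i^{d+1}E(it)>0$ for $t>0$.
\end{enumerate}
\end{lem}

\begin{proof}
For $Z=J$ and $Z=H$ we have $\frac{d}{ds}(s^{\nu+1}Z_{\nu+1}(sz))=zs^{\nu+1}Z_\nu(sz)$. The function $\rho(s)/s$ is $C^1$ on $[0,1]$ and $C^2$ on $[1,m]$. One integration by parts and the bound $|J_{\nu+1}(w)|\leq C|w|^{-1/2}e^{|\im w|}$ give the estimate for $F$.

For each order $\mu$, $H_\mu(w)$ is asymptotic in $\Omega$ to a non-zero multiple of $w^{-1/2}e^{iw}$. This gives the estimate for $E$ in (a). For $\im z\geq-1$, two integrations by parts yield
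$$E(z)=-\frac{\rho(1)}{2z}\Bigl(\frac{2\pi}{z}\Bigr)^\nu H_{\nu+1}(z)+O\bigl(|z|^{-\kappa-1}|e^{iz}|\bigr),$$
and (b) follows because $\rho(1)>0$. Parts (c) and (d) follow from $H_\nu(w)\sim-\frac i\pi\Gamma(\nu)(2/w)^\nu$ as $w\to0$, and from $H_\nu(it)=\frac2\pi i^{-\nu-1}K_\nu(t)$.
\end{proof}

We now split the binomial expansion of $w^m=(u+(w-u))^m$ into halves. With $\gamma=n\binom mn$, set
\begin{align*}
\Phi(u,w)&=\sum_{j=n}^m\binom mj u^j(w-u)^{m-j}-au\\
&=\gamma\int_0^u\bigl(s(w-s)\bigr)^{n-1}ds-au.
\end{align*}
The two expressions agree, as one sees by differentiating in $u$. The first gives
\begin{equation}\label{halves}
\Phi(u,w)+\Phi(w-u,w)=w^m-aw.
\end{equation}
The second shows that $\Phi(u,w)=u(\Psi(u,w)-a)$, where $\Psi$ is a form of degree $m-1$ with $\Psi(1,0)\neq0$. Consequently the zeros of $\Phi(\cdot,0)$ are simple, and
\begin{equation}\label{rootbound}
\Phi(u,w)=v\quad\text{implies}\quad|u|\leq C(1+|w|+|v|^{1/m}).
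\end{equation}

\begin{lem}\label{poly}
The polynomial $\Psi(s,1)$ has a simple zero $s_1\notin\{0,1\}$, and $\Psi(u,w)-a$ is irreducible. The Galois group of $\Phi(u,w)-v$ over $\CC(w,v)$ is the full symmetric group $S_m$.
\end{lem}

\begin{proof}
The polynomial $s\Psi(s,1)$ has degree $2n-1$, vanishes to order $n$ at $0$, and is positive at $1$. Its derivative vanishes only at $0$ and $1$, so its other $n-1$ zeros are simple. Eisenstein's criterion at the prime $u-s_1w$ shows that the form $ax^{m-1}-\Psi(u,w)$ is irreducible. Hence so is $\Psi-a$.

The polynomial $\Phi(u,0)=\Psi(1,0)u^m-au$ has $m-1$ simple critical points $u$, whose critical values $a(1/m-1)u$ are distinct. Its monodromy group is transitive and generated by transpositions, so it is $S_m$. This group is contained in the monodromy group of the two-parameter family, which is the Galois group.
\end{proof}

The equation at the center of the proof is
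\begin{equation}\label{curve}
\Phi(u,F(z))=E(z),\qquad z\in\Omega.
\end{equation}

\begin{prop}\label{split}
For some $R$, equation (\ref{curve}) has a holomorphic solution $U$ on $\Omega\cap\{|z|>R\}$ such that, with $V=U^\#$, we have $F=U+V$ and
\begin{equation}\label{waves}
U(z)=(c_0+o(1))z^{-\kappa}e^{iz},\qquad V(z)=(\bar c_0+o(1))z^{-\kappa}e^{-iz}
\end{equation}
as $z\to\infty$, uniformly in closed subsectors of $\Omega$. Here $c_0\neq0$. If $d$ is odd, then $U$ is real on the imaginary axis.
\end{prop}

\begin{proof}
First let $\im z>-1$, and put $u=e^{iz}\alpha$. Then (\ref{curve}) becomes
$$\alpha=\frac\gamma a\int_0^\alpha\bigl(s(e^{iz}F-e^{2iz}s)\bigr)^{n-1}ds-\frac{e^{-iz}E}{a}.$$
Here $e^{2iz}$ is bounded, while $e^{iz}F$ and $e^{-iz}E$ are $O(|z|^{-\kappa})$. For a small fixed $\eps>0$ and all large $|z|$, the right hand side is a contraction of the disc $|\alpha|\leq\eps$. So (\ref{curve}) has exactly one root $U(z)$ with $|U|\leq\eps|e^{iz}|$. This root is simple, hence holomorphic, and $U=-(1+o(1))E/a$.

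In the strip $|\im z|<1$ we have $\Phi(U^\#,F)=E^\#$. By (\ref{halves}) and (\ref{FE}), $F-U^\#$ solves (\ref{curve}). It is $O(|z|^{-\kappa})$ in the strip, so it equals $U$ there for large $|z|$. The formula $U=F-U^\#$ therefore continues $U$ to $\im z<1$. By Lemma \ref{estimates}(a), $z^\kappa e^{-iz}U$ is bounded on all of $\Omega\cap\{|z|>R\}$. It tends to $c_0=-c/a$ in the upper half-plane. By Montel's theorem it does so uniformly in closed subsectors, which gives (\ref{waves}).

If $d$ is odd, then (\ref{curve}) has real coefficients at $z=it$, $t>0$, so $U(it)$ is real by uniqueness. Then $U(-it)=F(it)-\overline{U(it)}$ is real too.
\end{proof}

\section{The roots have branch points}\label{branch}

Let $\Sigma$ be the set of $z\in\Omega$ at which (\ref{curve}) has a multiple root. It is the zero set of the discriminant, and it is discrete in $\Omega$ because $F$ and $E$ tend to $0$ as $z\to+\infty$. Each root continues along every path in $\Omega\setminus\Sigma$. At the points of $\Sigma$ it has a convergent Puiseux expansion with non-negative exponents.

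As $\Sigma$ is countable, we can fix $\phi\in(0,\pi/8)$ so that
$$\ell(z)=\re(e^{-i\phi}z)$$
is injective on $\Sigma$. Note that $\{\ell>0\}\subset\Omega$.

\begin{lem}\label{noext}
The function $U$ has no holomorphic extension to $\{\ell>0\}$.
\end{lem}

\begin{proof}
Suppose that it has. Then $F-U^\#$ extends $U$ to the conjugate half-plane. So $U$ is holomorphic in $|\arg z|<\pi/2+\phi$, where it satisfies (\ref{curve}) and $U+U^\#=F$. Put $A=e^{-iz}U$. By (\ref{waves}) and Lemma \ref{estimates}(c),
\begin{equation}\label{ends}
A\sim c_0z^{-\kappa}\ \text{ as }z\to\infty,\qquad A^m\sim c''z^{-d}\ \text{ as }z\to0,
\end{equation}
with $c''\neq0$.

If $d$ is odd, then $A$ is real on the imaginary axis, and extends by reflection to $\CC\setminus\{0\}$. As $\kappa>d/m$, (\ref{ends}) forces all of its Laurent coefficients to vanish. This contradicts $c_0\neq0$.

Let $d$ be even. For $t>0$ the number $F(it)$ is real and $E(it)$ is not, so $U(it)$ is not real. Also $\im U(-it)=\im U(it)$. Thus $\im A$ has a constant sign on the punctured imaginary axis. We can therefore choose a continuous $\theta(t)=\arg A(it)$, $t\neq0$, with values in one open interval of length $\pi$. Since $2\kappa$ is odd, $A(-iT)/A(iT)\to\pm i$, and so $|\theta(-T)-\theta(T)|\to\pi/2$ as $T\to\infty$.

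Now follow $\arg A$ around the boundary of $\{\re z>0,\ \eps<|z|<T\}$, in the positive sense. By (\ref{ends}), as $\eps\to0$ and $T\to\infty$ its increment is
\begin{multline*}
-\pi\kappa+\frac{\pi d}{m}+[\theta(\eps)-\theta(-\eps)]+[\theta(-T)-\theta(T)]+o(1)\\
\leq\pi d\Bigl(\frac1m-\frac12\Bigr)+o(1).
\end{multline*}
This is negative, contrary to the argument principle.
\end{proof}

Let $s_0$ be the least $s\geq0$ such that $U$ extends holomorphically to $\{\ell>s\}$. By Lemma \ref{noext}, $s_0>0$. The line $\{\ell=s_0\}$ contains at most one point of $\Sigma$. The function $U$ extends across all of its other points, and is already defined near its ends. By compactness, the line does contain a point $\omega\in\Sigma$, and $\omega$ is a branch point of $U$. Fix $\eta\in(0,s_0/2)$ so small that $U$ extends to
$$\{\ell>s_0-2\eta\}\setminus\bigl(\omega-e^{i\phi}[0,\infty)\bigr),$$
and that $\omega$ is the only point of $\Sigma$ in $|z-\omega|<2\eta$. We extend $V=F-U$ to the same slit half-plane.

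Let $U_+$ and $U_-$ be the boundary values of $U$ on the slit from above and from below. They are distinct roots of (\ref{curve}). Put
$$\delta=U_+-U_-.$$
We assign the value $\arg(z-\omega)=\phi-\pi$ to the slit, and continue $\delta$ to all values of $\arg(z-\omega)$, for $0<|z-\omega|<2\eta$.

\begin{prop}\label{infinite}
Let $0<\eps'<\eps<\pi/8$.
\begin{enumerate}[(a)]
\item The sector $\eps'\leq\arg(z-\omega)\leq\eps$ contains only finitely many points of $\Sigma$.
\item The function $\delta$ has no holomorphic continuation to the sector $0<\arg(z-\omega)<\eps$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) As $z\to\infty$ in this sector, $F\to\infty$ and $EF\to0$. Suppose that there is a multiple root $u$ along a sequence $z\to\infty$. Passing to a subsequence, $u(F-u)=\zeta$ for a fixed $\zeta$ with $\gamma\zeta^{n-1}=a$. The smaller of $u$ and $F-u$, call it $u_*$, satisfies $u_*F\to\zeta$. Hence
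\begin{equation}\label{critical}
F\,\Phi(u_*,F)=u_*F\Bigl(\gamma\int_0^1(su_*F-s^2u_*^2)^{n-1}ds-a\Bigr)\to\zeta\Bigl(\frac an-a\Bigr)\neq0.
\end{equation}
If $u_*=u$ infinitely often, this contradicts $EF\to0$. Otherwise (\ref{halves}) gives $E=F^m-aF-\Phi(u_*,F)\to\infty$, which is also impossible.

(b) Suppose that $\delta$ continues. Let $\mathcal R(x,w,v)=\prod_{i\neq j}(x-u_i+u_j)$, where $u_1,\dots,u_m$ are the roots of $\Phi(u,w)=v$. This is a polynomial in $x,w,v$, and $\mathcal R(\delta,F,E)=0$ throughout the sector.

Put $z_N=2\pi N+i\kappa\log(2\pi N)$. A disc of any fixed radius about $z_N$ lies in the sector when $N$ is large. By Lemma \ref{estimates}(b) and (\ref{waves}),
$$E(z_N+z)\to0,\qquad F(z_N+z)\to\bar c_0e^{-iz},$$
locally uniformly in $z\in\CC$. By (\ref{rootbound}) and Montel's theorem, a subsequence of $\delta(z_N+z)$ converges to an entire function $\Delta$ with $\mathcal R(\Delta(z),\bar c_0e^{-iz},0)=0$.

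For small $w$, the roots $u_j(w)$ of $\Phi(u,w)=0$ are distinct and holomorphic. So there are $i\neq j$ such that $\Delta(z)=(u_i-u_j)(\bar c_0e^{-iz})$ in a lower half-plane. It follows that $\Delta$ is $2\pi$-periodic, and that $u_i-u_j$ extends to an entire function of $w$. By (\ref{rootbound}) and Liouville's theorem,
$$u_i(w)-u_j(w)=\alpha+\beta w,\qquad\alpha\neq0.$$
One root of $\Phi(u,w)=0$ is identically zero. The others lie on the curve $\Psi=a$, which is irreducible of degree $m-1\geq2$. If $u_i$ or $u_j$ is the zero root, this curve contains a line, which is impossible. Otherwise the map $(u,w)\mapsto(u+\alpha+\beta w,w)$ sends an open piece of the curve, and hence the whole curve, into the curve. Then translation by $\alpha$ maps the finite non-empty set $\{u:\Psi(u,0)=a\}$ into itself, a contradiction.
\end{proof}

\section{The density is differentially transcendental}\label{density}

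We need the two kernels
$$\J(w)=w^{1-\nu}J_{\nu-1}(w),\qquad\K(w)=w^{1-\nu}K_{\nu-1}(w).$$
The first is even and entire. It and each of its derivatives are $O((1+|w|)^{-(d-1)/2}e^{|\im w|})$. The second satisfies, for each $j\geq0$,
\begin{equation}\label{Kasym}
\K^{(j)}(w)=\bigl((-1)^j\sqrt{\pi/2}+o(1)\bigr)w^{-(d-1)/2}e^{-w}
\end{equation}
as $w\to\infty$, uniformly in closed subsectors of $|\arg w|<3\pi/2$. The continuation formula for $K_{\nu-1}$ gives
\begin{equation}\label{connect}
\J(iw)=c_1\K(w)+c_2\K(e^{-i\pi}w),\qquad\frac\pi2<\arg w<\frac{3\pi}2,
\end{equation}
with $c_1\neq0$.

Put $\omega_1=\omega-\eta e^{i\phi}$, and let $L_\pm=\omega_1\pm ie^{i\phi}[0,\infty)$ be the two halves of the line $\{\ell=s_0-\eta\}$, oriented away from $\omega_1$.

\begin{lem}\label{inversion}
The restriction of $q$ to $(-1,1)$ extends to an even holomorphic function on the strip $|\re(e^{i\phi}r)|<\cos\phi$. With $d\sigma_r=(2\pi)^{-\nu}\J(rz)z^{d-1}dz$, the extension is
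\begin{equation}\label{formula}
q(r)=\int_0^{\omega_1}F\,d\sigma_r+\int_\omega^{\omega_1}\delta\,d\sigma_r+\int_{L_+}U\,d\sigma_r+\int_{L_-}V\,d\sigma_r.
\end{equation}
If $d$ is odd, it extends further to an entire function of exponential type.
\end{lem}

\begin{proof}
Let $0<r<1$, and fix a large $T$. Fourier inversion gives
\begin{equation}\label{inv0}
q(r)=\int_0^TF\,d\sigma_r+\int_T^\infty U\,d\sigma_r+\int_T^\infty V\,d\sigma_r.
\end{equation}
By (\ref{waves}), the second integrand is $O(|z|^{-2})$ for $0\leq\arg z\leq2\pi/3$, and the third is $O(|z|^{-2})$ in the conjugate sector. Deform the second path so that it runs from $T$ to $\omega$, along the upper side of the slit to $\omega_1$, and then along $L_+$. Deform the third in the same way, using the lower side and $L_-$. Since $V=F-U$, the result is (\ref{formula}).

At distance $s$ along $L_+$ or $L_-$, the integrand is at most a polynomial in $s$ times $\exp(s|\re(e^{i\phi}r)|-s\cos\phi)$, locally uniformly in $r$. So the right hand side of (\ref{formula}) is holomorphic in the strip. It is even in $r$.

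If $d$ is odd, reflection in the imaginary axis extends $U$ to $\{|z|>R\}$, with $U(-z)=V(z)$ and $|U|\leq C|z|^{-\kappa}|e^{iz}|$ for large $|z|$. The last two terms of (\ref{inv0}) then add up to the integral of $U\,d\sigma_r$ over $\R\setminus(-T,T)$. This equals the integral over the upper semicircle from $T$ to $-T$. Thus $q(r)$ is an integral of $\J(rz)$ against a compactly supported finite measure, which is entire and of exponential type in $r$.
\end{proof}

Call a function \emph{negligible} on a ray if it is $O(e^{-c|t|})$ there for some $c>0$. The next lemma is classical.

\begin{lem}\label{PL}
Let $g$ be holomorphic and polynomially bounded in $\{|t|>T,\ \theta_1<\arg t<\theta_2\}$, and negligible on one ray of this sector. Then $g$ is negligible uniformly in every closed subsector. If $\theta_2-\theta_1>\pi$, then $g\equiv0$.
\end{lem}

\begin{proof}
Let the ray be $t>0$, and let $0<\beta<\min(\pi,\theta_2)$. For large $N$ and small $c>0$, the function $t^{-N}g(t)\exp(c(1+i\cot\beta)t)$ is bounded on the boundary of $\{|t|\geq T+1,\ 0\leq\arg t\leq\beta\}$. By the Phragm\'en--Lindel\"of principle it is bounded inside. So $g$ is negligible, locally uniformly in $\arg t\in[0,\beta)$. Repeating this on both sides proves the first assertion. The second follows because a holomorphic function that is $O(e^{-c|t|})$ in a closed half-plane vanishes.
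\end{proof}

\begin{prop}\label{qtrans}
The function $q$ is differentially transcendental on $(-1,1)$.
\end{prop}

\begin{proof}
Suppose not. Then $g(t)=q(it)$ satisfies an algebraic differential equation, of order $k$ say, in a strip that contains the ray $\arg t=\pi-\phi$. For real $\vartheta$, define
$$y_\vartheta(t)=\int_\omega^{\omega+\eta e^{i\vartheta}}\delta(z)\K(tz)z^{d-1}dz,\qquad Y_\vartheta(t)=e^{\omega t}\bigl(y_\vartheta(t),\dots,y_\vartheta^{(k)}(t)\bigr),$$
where $\arg(z-\omega)=\vartheta$ on the path.

\begin{cla}\label{transport}
There is a non-zero polynomial $P(t,x_0,\dots,x_k)$ such that $P(t,Y_0(t))$ is negligible on $t>0$.
\end{cla}

\begin{proof}
The disc $|z-\omega|\leq\eta$ is a compact subset of $\{\ell>0\}$. So there is $\eps\in(0,\pi/8)$ such that (\ref{Kasym}) applies uniformly to $w=tz$, for $z$ in this disc and $-\eps\leq\arg t\leq\pi-\phi+\eps$. It follows that, for $\vartheta\in[\phi-\pi,0]$, the function $Y_\vartheta$ is bounded in $\{|t|>1,\ |\arg t+\vartheta|<\eps\}$.

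On the ray $\arg t=\pi-\phi$ we have $\re(tz)=-|t|\ell(z)$. Put $r=it$ in (\ref{formula}). On the first, third and fourth paths, $0\leq\ell\leq s_0-\eta$. On the second we use (\ref{connect}), whose last term is bounded together with its derivatives. For a constant $c\neq0$ and every $j$, we obtain on this ray
$$g^{(j)}(t)=c\,y_{\phi-\pi}^{(j)}(t)+O\bigl(e^{(s_0-\eta)|t|}\bigr),\qquad|e^{\omega t}|=e^{-s_0|t|}.$$
Let $P$ be the part of the equation for $g$ that has the highest total degree, say $N$, in $g,\dots,g^{(k)}$. Multiply the equation by $e^{N\omega t}$. As $s_0>0$, the terms of lower degree become negligible. Hence $P(t,Y_{\phi-\pi}(t))$ is negligible on $\arg t=\pi-\phi$.

Suppose that $P(t,Y_\vartheta(t))$ is negligible on $\arg t=-\vartheta$, where $\vartheta\in[\phi-\pi,0]$. Let $\vartheta'$ lie in the same interval, with $|\vartheta'-\vartheta|<\eps$. By Lemma \ref{PL}, $P(t,Y_\vartheta(t))$ is negligible on $\arg t=-\vartheta'$. On that ray $Y_\vartheta-Y_{\vartheta'}$ is negligible as well, because it is an integral over a short arc of $|z-\omega|=\eta$. So $P(t,Y_{\vartheta'}(t))$ is negligible on $\arg t=-\vartheta'$. We reach $\vartheta=0$ in finitely many steps.
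\end{proof}

Among the polynomials in Claim \ref{transport}, choose $P$ of least total degree in $x_0,\dots,x_k$. This degree is positive, so at least one of the functions
$$p_j(t)=\frac{\partial P}{\partial x_j}(t,Y_0(t)),\qquad0\leq j\leq k,$$
is not negligible on $t>0$.

Call $\vartheta\in(0,\pi/8)$ \emph{regular} if the ray $\omega+e^{i\vartheta}(0,\infty)$ misses $\Sigma$. By Proposition \ref{infinite}(a), the other directions have no accumulation point in $(0,\pi/8)$. For regular $\vartheta$, define $W_\vartheta$ in the same way as $Y_\vartheta$, but integrating over the whole ray. By (\ref{rootbound}) and Lemma \ref{estimates}(a), all roots of (\ref{curve}) are $O(e^{|z|})$ in $\{\ell\geq s_0\}$. For $z$ on the ray and $\re(te^{i\vartheta})>2$ we have $|\arg(tz)|\leq5\pi/4$. So $W_\vartheta$ is holomorphic and bounded in the half-plane $\re(te^{i\vartheta})>2$, and $W_\vartheta-Y_0$ is negligible on $t>0$.

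By Cauchy's theorem, the functions $W_{\vartheta'}$ with $\vartheta'$ near $\vartheta$ continue $W_\vartheta$ to a bounded function on a sector of opening greater than $\pi$, for large $|t|$. Lemma \ref{PL} now gives
\begin{equation}\label{exact}
P(t,W_\vartheta(t))\equiv0\quad\text{for every regular }\vartheta.
\end{equation}

Call $\vartheta\in(0,\pi/8)$ \emph{singular} if $\delta$ cannot be continued holomorphically along the whole ray $\omega+e^{i\vartheta}(0,\infty)$.

\begin{cla}\label{few}
There are at most $k$ singular directions.
\end{cla}

\begin{proof}
Let $\vartheta$ be singular, and let $\omega'$ be the first singular point on its ray. Choose $\vartheta_-<\vartheta<\vartheta_+$ so that all other directions in $[\vartheta_-,\vartheta_+]$ are regular. Let $\delta_\pm$ be the boundary values of $\delta$ on the singular ray from the two sides. They are continuous, and they agree up to $\omega'$. The Puiseux series of $\delta$ at $\omega'$ contains a fractional power. So just beyond $\omega'$ we have $\delta_+-\delta_-\sim c(z-\omega')^\beta$, with $c\neq0$ and $\beta>0$.

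By Cauchy's theorem, for large $t>0$ the component of $W_{\vartheta_+}-W_{\vartheta_-}$ with index $j\in\{0,\dots,k\}$ is
$$e^{\omega t}\int_{\omega'}^{\omega'+\infty e^{i\vartheta}}(\delta_+-\delta_-)(z)\,\K^{(j)}(tz)\,z^{j+d-1}dz.$$
By (\ref{Kasym}) and Watson's lemma this equals $\chi(t)((-\omega')^j+o(1))$ as $t\to+\infty$, where
$$\chi(t)=c'\,t^{-\beta-(d+1)/2}e^{-(\omega'-\omega)t},\qquad c'\neq0.$$
Subtract the identities (\ref{exact}) for $\vartheta_+$ and $\vartheta_-$, and divide by $\chi(t)$. The mean of $\partial P/\partial x_j$ over the segment from $W_{\vartheta_-}(t)$ to $W_{\vartheta_+}(t)$ differs negligibly from $p_j(t)$. We conclude that
$$\sum_{j=0}^k\bigl((-\omega')^j+o(1)\bigr)p_j(t)\quad\text{is negligible on }t>0.$$
Suppose that there are $k+1$ singular directions. They give $k+1$ such relations, with distinct points $\omega'$. The matrix of this system tends to an invertible Vandermonde matrix. So every $p_j$ is negligible, contrary to the choice of $P$.
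\end{proof}

By Claim \ref{few}, $\delta$ continues along every ray with small $\vartheta>0$. It is therefore holomorphic in a sector $0<\arg(z-\omega)<\eps$. This contradicts Proposition \ref{infinite}(b).
\end{proof}

\section{The characteristic function is differentially transcendental}\label{character}

The idea of this section is that the differential relations between $U$ and $V$ are invariant under $(U,V)\mapsto(\lambda U,V/\lambda)$. Continuation around $\omega$ produces a second such symmetry. The two together generate more symmetries than an equation of finite order can have.

\begin{lem}\label{graded}
Give weight $1$ to $U$ and its derivatives, weight $-1$ to $V$ and its derivatives, and weight $0$ to $z$. If a polynomial in these functions vanishes identically, then so does each of its components of fixed weight.
\end{lem}

\begin{proof}
By (\ref{waves}) and Cauchy's estimates, the component of weight $j$ has the form $e^{ijz}g_j(z)$, where $g_j$ is polynomially bounded for large $z$ with $|\arg z|<2\pi/3$. Let $j$ be the least weight with $g_j\not\equiv0$. Then $g_j=-\sum_{l>j}e^{i(l-j)z}g_l$ is negligible on $\arg z=\pi/4$. This contradicts Lemma \ref{PL}.
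\end{proof}

\begin{prop}\label{Ftrans}
The function $F$ is differentially transcendental.
\end{prop}

\begin{proof}
Work on a small disc in $\Omega\cap\{|z|>R\}$ that misses $\Sigma$. Let $u_1=U,u_2,\dots,u_m$ be the roots of (\ref{curve}) there. Since $\omega$ is a branch point, we can number them so that $u_2$ is a continuation of $U$ along a loop in $\Omega\setminus\Sigma$. Let $L$ be the field generated over $\CC(z)$ by $F,u_1,\dots,u_m$ and their derivatives. For $i=1,2$, let $L_i$ be the subfield generated over $\CC(z)$ by $u_i$, $F-u_i$ and their derivatives. It contains $F$ and $E$, so $L$ is algebraic over $L_i$.

By Lemma \ref{graded}, multiplying each monomial by its weight is a well defined derivation of $L_1$. The same is true for $L_2$, because $(u_2,F-u_2)$ satisfies exactly the same differential relations as $(U,V)$. These derivations extend uniquely to derivations $D_1,D_2$ of $L$. They vanish on $\CC(z)$, and
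\begin{equation}\label{derivations}
D_iu_i=u_i,\qquad D_i(F-u_i)=-(F-u_i),\qquad D_iF=2u_i-F.
\end{equation}
Moreover $D_i$ commutes with $d/dz$, as their commutator is a derivation that vanishes on $L_i$. Put $T_0=D_1$ and $T_{j+1}=[D_2,T_j]$. Each $T_j$ is a derivation that vanishes on $\CC(z)$ and commutes with $d/dz$.

Suppose that $P(z,F,\dots,F^{(k)})=0$, where $P\neq0$ has least degree in the variables $x_0,\dots,x_k$ that stand for $F,\dots,F^{(k)}$. Applying $T_j$, we see that each function $T_jF$ solves the non-trivial linear equation
$$\sum_{l=0}^k\frac{\partial P}{\partial x_l}(z,F,\dots,F^{(k)})\,y^{(l)}=0.$$
Its solution space has finite dimension, so the next claim completes the proof.

\begin{cla}
The functions $T_jF$, $j\geq1$, are linearly independent over $\CC$.
\end{cla}

First observe that $U$ and $V$ are algebraically independent over $\CC$. Indeed, by Lemma \ref{graded} a relation between them would make $UV$ constant, contrary to (\ref{waves}). Both are algebraic over $\CC(F,E)$, so $w=F$ and $v=E$ are algebraically independent too. Thus $L_0=\CC(F,u_1,\dots,u_m)$ is a splitting field of $\Phi(u,w)-v$ over $\CC(w,v)$. By (\ref{derivations}), $D_i$ preserves $\CC(w,u_i)$, and hence its algebraic extension $L_0$.

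We may therefore compute with algebraic functions of two independent variables $(w,v)$. Then $D_i$ is a vector field, whose components $D_iw$ and $D_iv=D_i\Phi(u_i,w)$ are polynomials in $u_i$ and $w$. Since the Galois group is $S_m$, we are free to take any two distinct local roots as $u_1$ and $u_2$.

Fix $\zeta$ with $\gamma\zeta^{n-1}=a$. For large $w$, let $u_*(w)$ be the small solution of $u(w-u)=\zeta$, and let $\Gamma$ be the curve $v=\Phi(u_*(w),w)$. On $\Gamma$ the root $u_*$ has multiplicity exactly two, because
$$\partial_u^2\Phi(u_*,w)=\gamma(n-1)\zeta^{n-2}(w-2u_*)\neq0.$$
As $w\to\infty$ on $\Gamma$ we have $v\to0$, by the computation in (\ref{critical}). Hence $w^{-m}(\Phi(sw,w)-v)\to s\Psi(s,1)$. By Lemma \ref{poly} there is a simple root asymptotic to $s_1w$. We take this root as $u_2$, and one of the two roots that merge at $u_*$ as $u_1$.

For large $w$, the vector field $D_2$ is holomorphic near $\Gamma$. It does not vanish there, since $D_2u_2=u_2\neq0$. It annihilates the function $u_2(w-u_2)\sim s_1(1-s_1)w^2$, which is not constant on $\Gamma$. So $D_2$ is transverse to $\Gamma$ at some point. Near that point choose holomorphic coordinates $(x,y)$ in which $\Gamma=\{y=0\}$ and $D_2=\partial/\partial y$.

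The function $v-\Phi(u_*(w),w)$ vanishes to first order on $\Gamma$. Therefore $u_1=\alpha+\beta\sqrt y$, where $\alpha,\beta$ are holomorphic and $\beta(x,0)\neq0$. It follows that
$$D_1=A_0+\sqrt y\,A_1,\qquad A_1w=2\beta,$$
with holomorphic vector fields $A_0,A_1$. In these coordinates, $T_j$ is obtained by differentiating the components of $D_1$ $j$ times in $y$. So for $j\geq1$, as $y\to0$,
$$T_jw=\Bigl(2\beta(x,0)\prod_{l=0}^{j-1}\bigl(\tfrac12-l\bigr)+o(1)\Bigr)y^{1/2-j}.$$
These functions have different orders of growth, so they are linearly independent. This proves the claim and the proposition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{affine}, $f(x)=c\,q(|A(x-x_0)|)$, where $c>0$, $A$ is invertible, and $q$ is as above. Lemma \ref{inversion} shows that $f$ is analytic in the ellipsoid $\{f>0\}$, and it gives (iii).

Along a segment with affine parameter $s$, the function $f$ has the form $c\,q(\sqrt{P_1(s)})$, and $\widehat f$ has the form $e^{i(\alpha+\beta s)}F(\sqrt{P_2(s)})$. Here $P_1$ and $P_2$ are non-constant quadratic polynomials. Differential algebraicity is preserved by multiplication by an exponential and by a local algebraic change of variable. So (i) and (ii) follow from Propositions \ref{qtrans} and \ref{Ftrans}.
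\end{proof}

\section{Remarks}

The numerical discussion in \cite[Section 6]{JLPP} suggests a natural second guess for the solution of (\ref{cubic}). The coefficients of the last polynomial displayed there are within $2\cdot10^{-4}$ of the Taylor coefficients of $\cos(\pi x/2)$. Theorem \ref{main} rules out this guess, together with every correction of it by finitely many of the special functions listed in the introduction. The theorem is compatible with the expectation in \cite{JLPP} that the minimizer is close to the generalized Gaussian.

Propositions \ref{qtrans} and \ref{Ftrans} apply, after a dilation, to every non-zero radially decreasing solution of (\ref{EL}) in $L^1\cap L^2$. For this reason the uniqueness question raised in \cite{JLPP} plays no role here.

The assumptions that $p=2$ and that the summands are identically distributed enter through (\ref{FE}), which is a polynomial identity for a single Fourier transform. We prove nothing for other orders, nor about the arithmetic nature of the optimal constant $\Lambda/M$. It seems plausible that $p=1$ and $p=\infty$ are the only orders in $[1,\infty]$ with a differentially algebraic minimizer.

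\end{document}
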